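\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sy}[1]{\langle #1\rangle_S}

\begin{document}

\title{\textit{Elementary Stability Analysis of a Class of LTV Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{\mdseries
A Linear Time-Varying (LTV) model is often built by interpolating matrices on a finite time grid and keeping the model constant outside the grid. Ahmed, Khan and Riaz gave linear matrix inequalities (LMIs) for the nominal and robust exponential stability of such models. Their proofs use a time-varying Lyapunov function and three applications of the S procedure. This paper gives a proof of a few lines that uses neither: the state decays before and after the grid, and grows by at most a bounded factor in between. Only the LMIs at the two ends are needed, and the prescribed decay rates are retained. This proves the nominal theorem as stated. It proves the robust theorem as stated when the uncertain term, which that work leaves undefined outside the grid, is zero there. If the term is held at its end values instead, the robust theorem is false, and the same proof gives a corrected version. The Lyapunov decrease between grid points, a by-product of the original proofs, is recovered by one substitution, after a factor of two in the robust LMI is corrected.
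\\}
\end{abstract}

\section{Introduction}
Linear time-varying (LTV) models describe small deviations of a plant from a reference trajectory. In general their stability cannot be read from the eigenvalues of the frozen coefficient matrix \cite{rosenbrock,wu}. One needs further information, such as slow variation \cite{desoer}, a Lyapunov function, or a bound on the transition matrix \cite{rugh}.

Time-dependent Lyapunov matrices turn many such questions into linear matrix inequalities (LMIs). Allerhand and Shaked \cite{allerhand} used Lyapunov matrices that are piecewise linear in time for switched systems. Li, Lam, Lu and Kwok \cite{li} treated periodic piecewise time-varying systems by certifying that a matrix polynomial is negative definite.

The closest work is that of Ahmed, Khan and Riaz \cite{akr}. Their coefficient matrix is piecewise linear on a finite grid and constant outside it. Their Theorem 1 deduces global uniform exponential stability from LMIs at the two ends of the grid and on each of its segments. Their Theorem 2 adds an uncertain scalar. The proofs interpolate a Lyapunov matrix, expand its derivative along the system as a matrix polynomial, and remove the parameters by the S procedure \cite{boyd}, once in the nominal case and twice in the robust case. We know of no other proof of these theorems.

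Here both theorems are derived from one elementary estimate, which uses only the end LMIs. The principle behind it is classical: a bounded change of the coefficients on a bounded time interval does not affect uniform exponential stability (see \cite{bellman,coppel}). Our observation is that this principle replaces the whole argument of \cite{akr}, and we prove the case we need in full.

Two points about the robust theorem need care. First, \cite{akr} does not define the uncertain term outside the grid. Its end LMIs are those of a system in which this term vanishes there, and for that system we prove the theorem exactly as printed. If the term is held at its end values, the printed theorem is false, and we prove it with corrected end LMIs. Second, the proofs in \cite{akr} also derive a Lyapunov decrease on each segment. We recover this separately, but in the robust case it requires doubling three blocks of the printed LMI.

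Section II defines the systems and proves the estimate. Section III derives the theorems. Section IV shows by examples that both corrections are needed, and Section V concludes.

\section{Piecewise Linear LTV Systems}
Fix a grid $t_0<\dots<t_N$, put $T=t_N-t_0$, and let $A_k,B_k\in\R^{n\times n}$ for $0\le k\le N$. On $[t_{k-1},t_k]$ set
\begin{gather*}
\gamma_k=(t_k-t_{k-1})^{-1},\qquad \alpha=\gamma_k(t-t_{k-1})\in[0,1],\\
\mathcal{A}(t)=A_{k-1}+\alpha(A_k-A_{k-1}),
\end{gather*}
and define $\mathcal{B}(t)$ from the $B_k$ in the same way. As in \cite{akr}, let $\mathcal{A}(t)=A_0$ for $t<t_0$ and $\mathcal{A}(t)=A_N$ for $t>t_N$. The nominal and uncertain systems are
\begin{align}
\dot x&=\mathcal{A}(t)x, \label{eq:nom}\\
\dot x&=[\mathcal{A}(t)+\delta\mathcal{B}(t)]x,\qquad \delta\in[1/\Delta,\Delta], \label{eq:unc}
\end{align}
where $\Delta\ge1$. To complete the definition of \eqref{eq:unc}, let $\mathcal{B}(t)$ be a constant $\bar B_0$ for $t<t_0$ and a constant $\bar B_N$ for $t>t_N$. We call $\bar B_j=0$ the \emph{zero extension} and $\bar B_j=B_j$ the \emph{held extension}. Solutions are continuous and piecewise continuously differentiable.

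Vector norms are Euclidean, matrix norms are induced, and $\sy{X}=X+X^\top$. The notation $X\prec0$ means $\xi^\top X\xi<0$ for all real $\xi\neq0$. Matrices required to be positive definite are symmetric.

A system is \emph{globally uniformly exponentially stable} (GUES) if there are $K,\lambda>0$ such that every solution satisfies $\|x(t)\|\le Ke^{-\lambda(t-s)}\|x(s)\|$ for all $s\le t$. We also keep track of prescribed rates $\varepsilon_0,\dots,\varepsilon_N>0$. Let $\varepsilon(t)$ equal $\varepsilon_0$ before $t_0$, $\varepsilon_k$ on $[t_{k-1},t_k)$, and $\varepsilon_N$ from $t_N$ on. The estimate we prove is
\begin{equation}
\|x(t)\|\le K e^{-\frac12\int_s^t\varepsilon(r)\,dr}\,\|x(s)\|,\qquad s\le t. \label{eq:decay}
\end{equation}
It implies GUES with $\lambda=\frac12\min_k\varepsilon_k$.

\begin{lemma}[Finite Window]\label{lem}
Let $F(t)$ be piecewise continuous, equal to $F_0$ for $t<t_0$ and to $F_N$ for $t>t_N$, with $\|F(t)\|\le a$ on $[t_0,t_N]$. Suppose that
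\[
P_j\succ0,\qquad \sy{P_jF_j}+\varepsilon_jP_j\prec0,\qquad j\in\{0,N\}.
\]
Then all solutions of $\dot x=F(t)x$ satisfy \eqref{eq:decay} with
\[
K=\kappa_0\kappa_N\,e^{(a+\bar\varepsilon/2)T},
\]
where $\kappa_j=\sqrt{\lambda_{\max}(P_j)/\lambda_{\min}(P_j)}$ and $\bar\varepsilon=\max_k\varepsilon_k$.
\end{lemma}

\begin{proof}
Cut $[s,t]$ at $t_0$ and $t_N$ into at most three pieces. On an outer piece, $\frac{d}{dt}(x^\top P_jx)\le-\varepsilon_j\,x^\top P_jx$, so \eqref{eq:decay} holds there with constant $\kappa_j$. On the middle piece, $\frac{d}{dt}\|x\|^2\le2a\|x\|^2$, so $\|x\|$ grows by a factor of at most $e^{aT}$, and \eqref{eq:decay} holds there with constant $e^{(a+\bar\varepsilon/2)T}$. All three constants are at least $1$, so multiplying the estimates gives the claim.
\end{proof}

\section{Main Results}
The hypotheses of both theorems of \cite{akr} consist of the \emph{end LMIs}
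\begin{equation}
P_j\succ0,\quad \sy{P_jA_j}+\varepsilon_jP_j\prec0,\quad j\in\{0,N\}, \label{eq:end}
\end{equation}
together with \emph{segment LMIs}, and the conclusion is GUES. The first two subsections reach this conclusion without the segment LMIs. The third states those LMIs and shows what they add.

\subsection{Stability Analysis}
The following result contains \cite[Theorem 1]{akr}.

\begin{theorem}\label{thm:nom}
If \eqref{eq:end} holds, then system \eqref{eq:nom} satisfies \eqref{eq:decay} for some $K$, and hence is GUES.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem} with $F=\mathcal{A}$ and $a=\max_k\|A_k\|$.
\end{proof}

\subsection{Robust Stability Analysis}
For the zero extension, condition \eqref{eq:rend} below is exactly \eqref{eq:end}, so the next result contains \cite[Theorem 2]{akr} as printed. For the held extension, \eqref{eq:rend} is the corrected end condition.

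\begin{theorem}\label{thm:rob}
Suppose that there are $P_0,P_N\succ0$ with
\begin{equation}
\sy{P_j(A_j+\delta\bar B_j)}+\varepsilon_jP_j\prec0 \label{eq:rend}
\end{equation}
for $j\in\{0,N\}$ and $\delta\in\{1/\Delta,\Delta\}$. Then system \eqref{eq:unc} satisfies \eqref{eq:decay}, and hence is GUES, for every $\delta\in[1/\Delta,\Delta]$, with $K$ independent of $\delta$.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:rend} is affine in $\delta$, so it holds on all of $[1/\Delta,\Delta]$. Apply Lemma \ref{lem} with $F=\mathcal{A}+\delta\mathcal{B}$ and $a=\max_k(\|A_k\|+\Delta\|B_k\|)$.
\end{proof}

This completes the proof of both stability theorems.

\begin{remark}
The same argument gives an exact test. For fixed $\delta$, system \eqref{eq:unc} is GUES if and only if $A_0+\delta\bar B_0$ and $A_N+\delta\bar B_N$ are Hurwitz. For necessity, take $s$ and $t$ in the same outer half-line, where the system is time-invariant. For sufficiency, a Hurwitz matrix $F_j$ has a solution $P_j\succ0$ of the Lyapunov equation $\sy{P_jF_j}=-I$, and Lemma \ref{lem} applies with small $\varepsilon_j$.
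\end{remark}

\subsection{Transient Analysis}
The constant in Lemma \ref{lem} can be large. The segment LMIs give another constant, which is not part of the statements in \cite{akr} but is implicit in the proofs there. We derive it so that this information is not lost.

Fix $k\in\{1,\dots,N\}$. Write $\tilde P=P_k-P_{k-1}$, and define $\tilde A$ and $\tilde B$ likewise. With the index $k$ suppressed, the blocks used in \cite{akr} are
\begin{align*}
M_2&=\sy{\tilde P\tilde A},\qquad N_2=\sy{\tilde P\tilde B},\\
2M_1&=\sy{\tilde PA_{k-1}+P_{k-1}\tilde A}+\varepsilon_k\tilde P,\\
2N_1&=\sy{\tilde PB_{k-1}+P_{k-1}\tilde B},\\
M_0&=\sy{P_{k-1}A_{k-1}}+\gamma_k\tilde P+\varepsilon_kP_{k-1},\\
N_0&=\sy{P_{k-1}B_{k-1}}.
\end{align*}
Each segment has its own multipliers $\Gamma,\Psi\succ0$ and skew-symmetric $S,S_1,S_2$. The nominal segment LMI is
\begin{equation}
\begin{bmatrix}M_2-\Gamma&M_1+\frac12\Gamma+S\\ \star&M_0\end{bmatrix}\prec0, \label{eq:seg}
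\end{equation}
where $\star$ denotes blocks determined by symmetry. The robust segment LMI is
\begin{equation}
W\triangleq R+\begin{bmatrix}-\Psi&\frac12\Psi\\ \star&0\end{bmatrix}+S_2\prec0, \label{eq:rseg}
\end{equation}
where $\Psi$ is $2n\times2n$, $\beta=\frac12(\Delta+1/\Delta)$, and
\[
R=\begin{bmatrix}
0&\frac12N_2&0&\frac{\eta}{2}N_1\\
\star&M_2&\frac{\eta}{2}N_1&\eta M_1\\
\star&\star&-\Gamma&\frac12N_0+\beta\Gamma+S_1\\
\star&\star&\star&M_0-\Gamma
\end{bmatrix}.
\]
The matrix printed in \cite{akr} has $\eta=\frac12$, whereas the proof given there needs $\eta=1$. Theorem \ref{thm:rob} does not depend on this choice.

\begin{theorem}\label{thm:tr}
Let $P_0,\dots,P_N\succ0$, define $\mathcal{P}(t)$ from them as $\mathcal{A}(t)$ is defined from the $A_k$, and put $\mathcal{V}=x^\top\mathcal{P}(t)x$. Consider either system \eqref{eq:nom} with \eqref{eq:seg} on every segment, or system \eqref{eq:unc} with \eqref{eq:rseg} and $\eta=1$ on every segment. Then $\dot{\mathcal{V}}\le-\varepsilon_k\mathcal{V}$ on each $(t_{k-1},t_k)$, and \eqref{eq:decay} holds for $s,t\in[t_0,t_N]$ with
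\[
K^2=\frac{\max_k\lambda_{\max}(P_k)}{\min_k\lambda_{\min}(P_k)}.
\]
If $P_0$ and $P_N$ also satisfy \eqref{eq:end}, respectively \eqref{eq:rend}, this $K$ works for all $s\le t$.
\end{theorem}

\begin{proof}
On segment $k$ we have $\mathcal{P}=P_{k-1}+\alpha\tilde P$, and similarly for $\mathcal{A}$ and $\mathcal{B}$. Hence $q\triangleq\dot{\mathcal{V}}+\varepsilon_k\mathcal{V}$ is given by
\begin{align*}
q={}&x^\top(\alpha^2M_2+2\alpha M_1+M_0)x\\
&+\delta\,x^\top(\alpha^2N_2+2\alpha N_1+N_0)x,
\end{align*}
with the second line absent for \eqref{eq:nom}. The quadratic form of \eqref{eq:seg} at the column vector $(\alpha x,x)$ equals
\[
q+\alpha(1-\alpha)\,x^\top\Gamma x.
\]
With $y=(\delta x,x)$, that of \eqref{eq:rseg} at $(\alpha y,y)$ equals
\[
q+(\Delta-\delta)\big(\delta-\tfrac1\Delta\big)x^\top\Gamma x+\alpha(1-\alpha)\,y^\top\Psi y.
\]
In each case the sum is nonpositive and the terms after $q$ are nonnegative, so $q\le0$. The end LMIs give the same inequality outside the grid. Since $\mathcal{V}$ is continuous, integration gives $\mathcal{V}(t)\le e^{-\int_s^t\varepsilon}\,\mathcal{V}(s)$. The value of $K$ follows because $\mathcal{P}(t)$ is a convex combination of the $P_k$.
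\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:tr} is the calculation of \cite{akr}, condensed to one evaluation of each LMI. Pairs of positive definite and skew-symmetric multipliers of this kind are familiar from the analysis of real parametric uncertainty \cite{fan}.
\end{remark}

\section{Illustrative Examples}
Both examples have $n=N=1$, $\varepsilon_0=\varepsilon_1=1$, $\Psi=2I$, $S_1=0$ and $S_2=0$. In both, the leading $2\times2$ block of $W$ is $-2I$, so $W\prec0$ exactly when the Schur complement $Z$ of that block is negative definite.

The first example satisfies the robust LMIs as printed, with $\eta=\frac12$. Take any $t_0<t_1$ and
\begin{gather*}
A_0=A_1=-3,\quad B_0=0,\quad B_1=4,\\
P_0=P_1=1,\quad \Gamma=6,\quad \Delta=1.
\end{gather*}
Then \eqref{eq:end} holds, $M_0=-5$, $N_1=4$, and the other $M_i$ and $N_i$ vanish. Thus
\[
W=\begin{bmatrix}-2&0&1&1\\0&-2&1&1\\1&1&-6&6\\1&1&6&-11\end{bmatrix},\quad
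Z=\begin{bmatrix}-5&7\\7&-10\end{bmatrix}.
\]
Since $Z$ has negative diagonal and determinant $1$, \eqref{eq:rseg} holds. By continuity it also holds for $\Delta$ slightly above $1$. At $\delta=1$, however, the system on $[t_0,t_1]$ is $\dot x=(4\alpha-3)x$, so $\mathcal{V}=x^2$ increases for $\alpha>\frac34$ along every nonzero solution. Theorem \ref{thm:tr} therefore fails for $\eta=\frac12$. With the held extension we also have $\dot x=x$ for $t>t_1$, so \cite[Theorem 2]{akr} is false for that extension.

The second example shows that setting $\eta=1$ does not remove the need for \eqref{eq:rend}. Take
\begin{gather*}
A_0=A_1=-1,\quad B_0=B_1=2,\quad t_1-t_0=\tfrac1{20},\\
P_0=2,\quad P_1=1,\quad \Gamma=4,\quad \Delta=2.
\end{gather*}
Again \eqref{eq:end} holds. Now $M_2=N_2=0$, $M_1=\frac12$, $N_1=-2$, $M_0=-22$ and $N_0=8$, so
\[
W=\begin{bmatrix}-2&0&1&-1\\0&-2&-1&\frac32\\1&-1&-4&9\\-1&\frac32&9&-26\end{bmatrix},\quad
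Z=\begin{bmatrix}-3&\frac{31}{4}\\[2pt] \frac{31}{4}&-\frac{195}{8}\end{bmatrix}.
\]
Here $\det Z=\frac{209}{16}$, so \eqref{eq:rseg} holds. Yet with the held extension and $\delta=1$, the system is $\dot x=x$ for all time.

\section{Conclusion}
For a piecewise linear LTV system that is constant outside a finite grid, exponential stability is decided by the two outer matrices. Cutting time into three pieces therefore proves the nominal theorem of \cite{akr} from its end LMIs alone. The same cut proves the robust theorem as printed for the zero extension, and with the corrected end LMIs \eqref{eq:rend} for the held extension. The segment LMIs, with $\eta=1$ in the robust case, serve to bound the transient inside the grid.

\end{document}
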